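# From Predictive Prescriptions to Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

The predictive prescriptions of Bertsimas and Kallus minimize a weighted average of historical costs, and their running example is two-stage shipment planning. We ask how many observations must receive positive weight as the number $n$ of warehouses grows, and we find that the answer is governed by locally decodable codes. Even if each location can use only two warehouses, reaching regret $(\log n)^{-B}$ can require $n^{1-1/B-o(1)}$ weighted observations, however ties are broken. The known linear dependence on $n$ therefore has the right exponent, although mirror descent solves the same instances from polylogarithmically many observations. For fixed accuracy and a bounded number of usable warehouses per location, we prove that $n^{1-\eta}$ observations suffice for some $\eta>0$. When side constraints are allowed, $n^{o(1)}$ observations suffice in all such settings if and only if constant-query locally decodable codes of polynomial length do not exist.

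## 1. Introduction

Given data $(x^1,y^1),\dots,(x^N,y^N)$ and a new observation $X=x$, Bertsimas and Kallus (2014) prescribe

$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^N w_i\,c(z;y^i). \tag{1}$$

The weights $w_i=w_{N,i}(x)$ come from nearest neighbors, kernels, trees or forests. We take them to be nonnegative and to sum to one. The number $N_0$ of positive weights is the *effective sample size*. Uniform weights give the sample average approximation (SAA).

Their shipment planning problem has three ingredients:

a) Stock $z_v\ge0$ is produced in advance at each of $n$ warehouses $v$, at unit cost $p_1$.

b) Demand $y_j\ge0$ arrives at each location $j$.

c) Demand is met by shipments $s_{vj}$ at unit cost $c_{vj}\ge0$, supplemented by last-minute production $e_v$ at unit cost $p_2>p_1$.

We choose units so that $p_2=1$ and $\|Y\|_1\le1$. We fix $p=p_1\in(0,1)$, and all constants may depend on $p$. The cost is

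$$c(z;y)=p\|z\|_1+\min_{s,e\ge0}\Big\{\sum_v e_v+\sum_{v,j}c_{vj}s_{vj}:\ \sum_v s_{vj}\ge y_j,\ \sum_j s_{vj}\le z_v+e_v\Big\}. \tag{2}$$

The *regret* of $z$ is $\mathbb E[c(z;Y)\mid X=x]$ minus its minimum over $\mathcal Z$.

Compared with last-minute production, serving $j$ from stock at $v$ saves

$$a_{vj}=\max\{0,\ 1+\min_{v'}c_{v'j}-c_{vj}\}\in[0,1]$$

per unit. Let $U_j=\{v:a_{vj}>0\}$. The *flexibility* of the network is $\max_j|U_j|$.

Bertsimas and Kallus prove asymptotic optimality for a fixed problem and examine the effect of the dimension of $x$. We ask about the size of the network. **How fast must $N_0$ grow with $n$?** This matters especially for local weights, which use only a small part of the data.

There are two natural guesses. General bounds for SAA are linear in $n$. On the other hand, the cost is convex with subgradients in $[-1,1]^n$, and for $\mathcal Z=\mathbb R^n_+$ optimal plans satisfy $\|z\|_1\le1/p$. Entropic mirror descent on $N_0$ independent draws from the target distribution therefore has regret $O(\sqrt{\log n/N_0})$ (Nemirovski et al. 2009). One might expect the network structure to give (1) a similar guarantee.

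We prove the following.

a) The linear program (1) can be made to compute a codeword recording which scenarios it has seen. The resulting plan serves those scenarios perfectly and fails on the others. Hence no sample bound $O(n^{a}\epsilon^{-b})$ with $a<1$ guarantees regret $\epsilon$, even at flexibility two.

b) For fixed accuracy and flexibility, the linear bound can nevertheless be improved to $O(n^{1-\eta})$.

c) In that regime, with side constraints, the sample complexity is bounded above and below by the number of bits that a constant-query locally decodable code of length $\Theta(n)$ can store.

### 1.1. An Illustrative Example

Place $r+1$ sites in a row. Between each two consecutive sites put a warehouse holding one unit, which can go to either neighbor. These warehouses can supply any $r$ of the sites, but not all $r+1$.

Now take two rows. In each of the $r$ gaps, let the planner stock either a parallel pair of connecting warehouses or a crossing pair. Put unit demand at every site except the two ends of the lower row. The stocked warehouses form two paths, and stock meets all demand exactly when the number of crossings is odd.

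A demand scenario can thus test the parity of $r$ stocking decisions, and it can run many such tests on disjoint groups of warehouses. This is how a locally decodable code reveals one bit of its message.

### 1.2. Relevant Literature

For the same recourse linear program, Epstein and Ma (2024) prove a uniform error bound that in our units is $O(\sqrt{n\log n/N})$. They also use the flexibility parameter, for approximation guarantees. The bounds of Carmon et al. (2024) for general convex problems are likewise linear in the dimension. The logarithmic bounds of Bugg and Aswani (2021) for budget constraints involve a Euclidean Lipschitz constant, which here is of order $\sqrt n$.

Shalev-Shwartz et al. (2009) showed that empirical minimizers of convex problems can overfit. Feldman (2016) obtained lower bounds linear in the dimension, and Burla and Livni (2026) did so with a unique minimizer. Those constructions are free to design the convex loss. Ours can choose only the cost matrix and demands in (2). Theorem 2 shows that, at bounded flexibility, this restriction changes the answer.

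The closest work in method is Briët et al. (2017). They characterize locally decodable codes by the failure of uniform laws of large numbers for functions on the Boolean cube whose derivatives have small spectral norm. Our upper bound follows their use of symmetrization and of the theorem of Mendelson and Vershynin (2003).

Estimating an optimum by simulating a few rounds of a distributed algorithm is an idea of Parnas and Ron (2007); see Kuhn et al. (2006) for packing programs. Crossing paths that compute parity are familiar from streaming lower bounds (Verbin and Yu 2011). We contribute the two reductions for shipment planning, including the construction that forces every minimizer to overfit.

## 2. From Codes to Networks

In this section $\mathcal Z=\mathbb R^n_+$, as in the original example. Proofs are collected in the Supplement. A *wire* of a Boolean circuit is an input or a gate, and gates have fan-in at most two.

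**Definition 1.** A *$(k,L,\gamma)$-parity code* is a map $\Gamma:\{0,1\}^k\to\{0,1\}^m$, with $m\le L$, computed by a circuit with at most $L$ wires. For each $l\in[k]$ there must be at least $\gamma m$ pairwise disjoint sets $E\subset[m]$ satisfying

$$\bigoplus_{u\in E}\Gamma(\theta)_u=\theta_l\qquad\text{for every }\theta\in\{0,1\}^k.$$

**Theorem 1 (Every Minimizer Overfits).** *There is a constant $C$ with the following property. Suppose a $(k,L,\gamma)$-parity code exists, and let $t$ be either $1$ or an integer at least $C/\gamma^2$. There is a finitely supported distribution of $Y$ and, for every $\omega\in(0,1]$, a cost matrix with at most $(CL)^t$ warehouses and flexibility at most $2^t$, for which the following holds.*

*Let $X$ be independent of $Y$. Take any $y^1,\dots,y^N$ in the support, and any weights with $N_0\le k/2$ whose positive entries are at least $\omega$. Then every minimizer of (1) has regret at least $\gamma/C$ if $t=1$, and at least $1/C$ if $t\ge C/\gamma^2$.*

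The weights may depend on all the data. Nearest-neighbor and CART weights satisfy the condition with $\omega=1/k$, and forests of $T$ trees satisfy it with $\omega=1/(Tk)$. The data distribution does not depend on $\omega$. So for any other rule that ignores the cost matrix, and any given $N$, we can choose $\omega$ so that all positive weights exceed it with probability $0.99$.

**Corollary 1.** *Fix $B>1$. There are constants $c_0,\epsilon_0>0$ such that, for all large $n$, each row below holds in the sense of Theorem 1 for a network with at most $n$ warehouses.*

| | Flexibility | Effective sample size at most | Regret of every minimizer at least |
|---|---|---|---|
| a) | $2$ | $n^{1-1/B-o(1)}$ | $(\log n)^{-B}$ |
| b) | $2$ | $\exp\big(c_0(\log\log n)^2/\log\log\log n\big)$ | $\epsilon_0$ |
| c) | unrestricted | $\exp\big(c_0(\log n/\log\log n)^{1/3}\big)$ | $\epsilon_0$ |

Row a) excludes every bound $O(n^a\epsilon^{-b})$ with $a<1$. On the same instances, mirror descent reaches the stated accuracy with $O((\log n)^{2B+1})$ observations. Rows b) and c) exclude polylogarithmic bounds even at fixed accuracy.

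## 3. From Networks to Codes

We next show that, at bounded flexibility, good codes are the only obstacle to learning from few observations. We now allow side constraints.

**Assumption 1.** *The set $\mathcal Z\subset\mathbb R^n_+$ is closed and contains a plan with $\|z\|_1\le1$.*

**Definition 2.** For an integer $r\ge2$, a map $\Gamma:\{0,1\}^k\to\{0,1\}^m$ is *$r$-locally decodable* if each $l\in[k]$ has a randomized decoder that reads at most $r$ positions nonadaptively. On every word within Hamming distance $m/r$ of any $\Gamma(\theta)$, the decoder must return $\theta_l$ with probability at least $1/2+1/r$. Let $K_r(n)$ be the largest $k$ achievable with $m\le n$.

The quantity $K_r(n)\ge1$ is nondecreasing in both arguments. Katz and Trevisan (2000) proved that $K_r(n)=O(n^{1-1/r})$ for fixed $r$.

Write $\mu_x$ for the law of $Y$ given $X=x$, and $W_1$ for the Wasserstein distance under $\|\cdot\|_1$.

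**Theorem 2 (Upper Bound).** *For every $q$ and $\epsilon>0$ there is an $r$ with the following property. Suppose the network has at most $n$ warehouses and flexibility at most $q$, Assumption 1 holds, the data are iid, and the weights depend only on $x,x^1,\dots,x^N$. Given these covariates, the expected regret of the worst minimizer of (1) is at most*

$$\epsilon+r\Big(K_r(rn)\sum_i w_i^2\Big)^{1/2}+2\sum_iw_i\,W_1(\mu_{x^i},\mu_x).$$

The last term is the bias of local averaging. For nearest neighbors, $\sum_iw_i^2=1/N_0$. The bound does not depend on the number of locations.

To isolate the effect of network size, drop the covariates and consider all instances with at most $n$ warehouses and flexibility at most $q$ that satisfy Assumption 1. Let $M^{\rm SAA}(n,q,\epsilon)$ be the least sample size from which onward the worst SAA minimizer has expected regret at most $\epsilon$ on every instance. Let $M^*(n,q,\epsilon)\le M^{\rm SAA}(n,q,\epsilon)$ be the corresponding quantity for the best procedure that knows the network and $\mathcal Z$ and returns a plan in $\mathcal Z$.

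**Theorem 3 (Equivalence).**

*a) For every $q$ and $\epsilon>0$ there is an $r$ such that $M^{\rm SAA}(n,q,\epsilon)\le rK_r(rn)$ for all $n$.*

*b) For every $r$ there are $\epsilon>0$ and $C$ such that $M^*(Cn,2,\epsilon)\ge K_r(n)/C$ for all $n$.*

Together with the Katz–Trevisan bound, this immediately gives the following.

**Corollary 2.** *For fixed $q$ and $\epsilon$ there is $\eta>0$ with $M^{\rm SAA}(n,q,\epsilon)=O(n^{1-\eta})$. Moreover, the following are equivalent:*

*a) $M^{\rm SAA}(n,q,\epsilon)\le n^{o(1)}$ for all fixed $q$ and $\epsilon$.*

*b) $M^*(n,2,\epsilon)\le n^{o(1)}$ for all fixed $\epsilon$.*

*c) For no fixed $r$ do $r$-locally decodable codes of length $k^{O(1)}$ exist for infinitely many $k$.*

To our knowledge, statement c) remains a central open problem of coding theory. Progress on it transfers to shipment planning. For example, a recent preprint (arXiv:2612.15483, Theorem 25) reports binary constant-query codes of length $\exp\exp O((\log\log k)^2)$. With these codes, Theorem 3 gives $M^*(n,2,\epsilon)\ge\exp\exp\Omega(\sqrt{\log\log n})$ for a fixed $\epsilon$.

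## 4. Concluding Remarks

Two usable warehouses per location are enough for a shipment plan to encode its training sample. Among bounds polynomial in $1/\epsilon$, this makes the exponent of $n$ in the required effective sample size exactly one. At fixed accuracy and flexibility the exponent is smaller than one, and deciding whether it is always zero is a problem about codes.

These are worst-case results with poor constants, and the hard networks are not geographic. Theorem 1 concerns exact minimizers; its instances also have a good plan that is nearly optimal in sample. The lower bound in Theorem 3 uses a nonconvex feasible set, so it does not conflict with mirror descent. For unrestricted flexibility at fixed accuracy, we leave open the gap between Corollary 1c) and the linear upper bound.

## References

Alrabiah, O., V. Guruswami, P. Kothari, P. Manohar. 2023. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. arXiv:2308.15403.

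Bertsimas, D., N. Kallus. 2014. From predictive to prescriptive analytics. arXiv:1402.5481.

Briët, J., Z. Dvir, S. Gopi. 2017. Outlaw distributions and locally decodable codes. *ITCS*. arXiv:1609.06355.

Bugg, C., A. Aswani. 2021. Logarithmic sample bounds for sample average approximation with capacity- or budget-constraints. *Oper. Res. Lett.* **49**.

Burla, T., R. Livni. 2026. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Carmon, D., R. Livni, A. Yehudayoff. 2024. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

Efremenko, K. 2012. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.* **41**(6).

Epstein, B., W. Ma. 2024. Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*.

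Katz, J., L. Trevisan. 2000. On the efficiency of local decoding procedures for error-correcting codes. *STOC*.

Kuhn, F., T. Moscibroda, R. Wattenhofer. 2006. The price of being near-sighted. *SODA*.

Mendelson, S., R. Vershynin. 2003. Entropy and the combinatorial dimension. *Invent. Math.* **152**.

Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19**(4).

Parnas, M., D. Ron. 2007. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.* **381**.

*Quasipolynomial-size private simultaneous messages, improved PIR and LDC.* 2026. arXiv:2612.15483.

Shalev-Shwartz, S., O. Shamir, N. Srebro, K. Sridharan. 2009. Stochastic convex optimization. *COLT*.

Verbin, E., W. Yu. 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.

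Yekhanin, S. 2012. Locally decodable codes. *Found. Trends Theor. Comput. Sci.* **6**(3).

# Supplement

## 5. Building Blocks

We write $z(H)=\sum_{v\in H}z_v$ and $\kappa=\min\{p,1-p\}$.

### 5.1. Locations as Sets of Warehouses

In our constructions, a location $j$ is a nonempty set of warehouses. We set $c_{vj}=\ell_v\in[0,\delta]$ if $v\in j$ and $c_{vj}=2$ otherwise, where $\delta\le\kappa$. Thus $U_j\subset j$.

Let $\mathcal P(y)$ be the set of warehouse outflow vectors of shipments that meet $y$ exactly and serve each location only from its members. Let $\Delta(z,y)$ be the $\ell_1$ distance from $z$ to $\mathcal P(y)$. Write $y[H]=\sum_{j\subset H}y_j$. Every $o\in\mathcal P(y)$ satisfies $o(H)\ge y[H]$.

**Lemma 1.** *For these networks,*

$$c(z;y)-p\|y\|_1=\min_{o\in\mathcal P(y)}\big\{p\|(z-o)_+\|_1+(1-p)\|(o-z)_+\|_1+\ell^{\top}o\big\}. \tag{3}$$

*This quantity is at least $\kappa\Delta(z,y)$ and at least $\ell^{\top}z+(\kappa-\delta)\Delta(z,y)$. It equals $\ell^{\top}z$ if $z\in\mathcal P(y)$.*

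*Proof.* Excess shipments never help. A shipment at cost $2$ can be replaced by last-minute production at a member of the location, at cost at most $1+\delta$. So the recourse cost is the minimum of $\|(o-z)_+\|_1+\ell^{\top}o$ over $\mathcal P(y)$. Substituting

$$\|z\|_1=\|y\|_1+\|(z-o)_+\|_1-\|(o-z)_+\|_1$$

gives (3). The lower bounds follow from $\ell^{\top}o\ge0$ and $\ell^{\top}o\ge\ell^{\top}z-\delta\|z-o\|_1$. For the last claim take $o=z$. ∎

We build demands from directed graphs. Take a graph on a set of warehouses, with arc capacities and vertex offsets $\beta_v\ge0$, in which the capacity entering each vertex is at most $66$. Each arc $v\to v'$ adds its capacity to the demand at $\{v,v'\}$. The demand at $\{v\}$ is $66+\beta_v$ minus the capacity entering $v$.

**Lemma 2.** *For this demand $y$, we have $z\in\mathcal P(y)$ if and only if some flow within the capacities has net outflow $z_v-66-\beta_v$ at every $v$. If no arc enters $H$, then $y[H]=66|H|+\beta(H)$.*

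*Proof.* Identify the flow on $v\to v'$ with the part of that arc's demand served by $v$. Then $v$ ships $66+\beta_v$ plus its outflow minus its inflow. For the second claim, sum the demands inside $H$ and note that the capacities cancel. ∎

### 5.2. Clauses and Parities

Each wire $u$ receives four warehouses $(u,\alpha,\sigma)$, where $\alpha,\sigma\in\{0,1\}$. There are also auxiliary warehouses called *hubs*. For wire warehouses and hubs, write $\xi_v=z_v-66$. The *Boolean plan* of an assignment $(\alpha_u)$ has $\xi_{u,\alpha,\sigma}=\mathbb I[\alpha=\alpha_u]$, and has $\xi=0$ on hubs.

A scenario will partition the warehouses into blocks and place demand only within blocks. Then $\mathcal P(y)$ is a product over blocks, and we say that a block *accepts* the plans in its factor. In each of the following blocks, total demand equals the total stock of any Boolean plan.

*Idle blocks.* An idle hub has demand $66$ at its singleton. An idle wire has demand $66$ at each of its four singletons, and demand $1$ at $\{(u,0,\sigma),(u,1,\sigma)\}$ for each $\sigma$. These blocks accept every Boolean plan.

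*Clause blocks.* Let $W$ consist of the warehouses of at most three wires, and let $H$ be a nonempty proper subset of $W$. Include an arc of capacity $6$ for every ordered pair of distinct vertices, except from $W\setminus H$ to $H$. Put offset $1$ at one vertex of $H$, offset $|W|/2-1$ at one vertex of $W\setminus H$, and offset $0$ elsewhere.

By Lemma 2, every accepted plan satisfies the clause $\xi(H)\ge1$. Conversely, a Boolean plan with $\xi(H)\ge1$ is accepted. Each vertex sends $\xi_v$ to the distinguished vertex on its side, and the distinguished vertex of $H$ sends $\xi(H)-1$ to the other one.

*Parity blocks.* Given distinct wires $u_1,\dots,u_r$ and a target $\tau\in\{0,1\}$, take hubs $G_{h,\sigma}$ for $0\le h\le r$ and $\sigma\in\{0,1\}$. From $(u_h,\alpha,\sigma)$ draw unit-capacity arcs to $G_{h-1,\sigma}$ and $G_{h,\sigma\oplus\alpha}$. Every hub except $G_{0,1}$ and $G_{r,\tau}$ has offset $1$. All other offsets are zero.

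**Lemma 3.** *Let $z$ be a Boolean plan. If $\bigoplus_h\alpha_{u_h}=\tau$, the parity block accepts $z$. Otherwise there is a set $H$ in the block with $z(H)=y[H]-1$, and moving one unit of stock makes the plan accepted.*

*Proof.* Ignoring directions, the $2r$ warehouses with $\xi=1$ link the hubs into two disjoint paths. Each path has $r$ such warehouses and $r+1$ hubs. The path starting at $G_{0,0}$ ends at $G_{r,\chi}$, where $\chi$ is the parity.

If $\chi=\tau$, each path has exactly one hub of offset zero, at an end. Sending every unit away from that end gives the required flow.

If $\chi\ne\tau$, all $r+1$ hubs on the path from $G_{0,0}$ have offset one. Let $H$ contain them and all warehouses with an arc into them. No arc enters $H$, while $\beta(H)=r+1$ and $\xi(H)=r$. Lemma 2 gives $z(H)=y[H]-1$. Moving a unit from $G_{r,\tau}$ to $G_{r,\chi}$ changes the flow conditions to those of target $\chi$, which can be met. ∎

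## 6. Proofs of the Overfitting Results

### 6.1. Proof of Theorem 1

**Step 1: The circuit.** Append $\lceil L/m\rceil$ copies of each output bit. Insert further copy gates so that every wire feeds at most two gates. The circuit now has $L'=O(L)$ wires. For each $l$ there is a family $\mathcal M_l$ of at least $\gamma L$ disjoint sets of wires, each with parity $\theta_l$.

For each wire $u$ and each $\alpha$, introduce the clause

$$\xi_{u,\alpha,0}+\xi_{u,1-\alpha,1}\ge1. \tag{4}$$

For each gate, and each assignment $(\alpha_u)$ to its inputs and output that violates it, introduce the clause

$$\sum_u\xi_{u,1-\alpha_u,0}\ge1. \tag{5}$$

The Boolean plan of a correct evaluation satisfies all these clauses. A wire occurs in at most $2+3\cdot4=14$ clauses, so a clause shares a wire with at most $39$ others. Greedy coloring splits the clauses into $40$ classes, within each of which the clauses use disjoint wires.

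**Step 2: The scenarios.** The scenario types are $\Lambda=[k]\sqcup\mathcal B$, where $\mathcal B=\{b_0,\dots,b_{40}\}$. The warehouse set $\mathcal V$ consists of the $4L'$ wire warehouses, $4L'$ hubs, and a pair of *flag* warehouses $F_\lambda,F'_\lambda$ for each $\lambda\in\Lambda$. Thus $|\mathcal V|=O(L)$. Locations are the subsets of $\mathcal V$ of size one or two.

Let $\phi_\lambda=1$ for $\lambda\in[k]$ and $\phi_\lambda=L'$ for $\lambda\in\mathcal B$. With one exception below, scenario $y^\lambda$ has demand $\phi_\lambda$ at $\{F_\lambda\}$, and demand $\phi_{\lambda'}$ at $\{F_{\lambda'},F'_{\lambda'}\}$ for each $\lambda'\ne\lambda$. Its other blocks are as follows, with unused wires and hubs idle.

- Scenario $l\in[k]$ has a parity block with target $1$ for each $E\in\mathcal M_l$. There are enough hubs because $2(|E|+1)\le4|E|$.
- Scenario $b_h$, for $h\ge1$, has a block for each clause of color $h$.
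- Scenario $b_0$ is the exception. For each input wire $l$, it joins the flags of $l$ and that wire's warehouses into one block. The demand in this block is $66$ at each of the four wire singletons, and $1$ at each of $\{F_l,(l,0,0)\}$, $\{F'_l,(l,1,0)\}$ and $\{(l,0,1),(l,1,1)\}$.

For $S\subset\Lambda$, define a plan $z^S$. It places $\phi_\lambda$ at $F_\lambda$ if $\lambda\in S$ and at $F'_\lambda$ otherwise, leaving the other flag empty. On wires and hubs it is the Boolean plan of the circuit evaluated at $\theta_l=\mathbb I[l\in S]$.

We need five properties.

**(i)** If $\lambda\in S$, then $z^S\in\mathcal P(y^\lambda)$.

**(ii)** Every $o\in\mathcal P(y^\lambda)$ has $o_{F_\lambda}\ge\phi_\lambda$.

**(iii)** If $l\in[k]\setminus S$, some set $H$ has $z^S(H)\le y^l[H]-\gamma L$.

**(iv)** If $S\supset\mathcal B$, there is exactly one shipment witnessing $z^S\in\mathcal P(y^{b_0})$, and it serves each location from a single warehouse.

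**(v)** If $S\supset\mathcal B$, and $z\in\bigcap_{b\in\mathcal B}\mathcal P(y^b)$ agrees with $z^S$ at every $F_\lambda$, then $z=z^S$.

Properties (i) and (ii) hold block by block. For (iii), take the union of the sets supplied by Lemma 3. For (iv), note that the two-element locations with positive demand in $y^{b_0}$ are disjoint. After the singletons are served, exactly one member of each has stock left.

To prove (v), first use scenario $b_1$, which gives $z_{F_\lambda}+z_{F'_\lambda}=\phi_\lambda$. So all flags agree with $z^S$. Scenario $b_0$ then gives $\xi=0$ on hubs, $\xi\ge0$ on wires, $\xi_{u,0,\sigma}+\xi_{u,1,\sigma}=1$ for all $u,\sigma$, and $\xi_{l,1,0}=\mathbb I[l\in S]$ for inputs.

The left sides of the two clauses (4) for a wire sum to $2$. Both are therefore tight, and $\xi_{u,\alpha,0}=\xi_{u,\alpha,1}$. Finally, suppose the inputs of a gate have their correct Boolean values. Clause (5) for those values and the wrong output forces the correct output. Induction through the circuit proves (v).

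**Step 3: The instance.** All scenarios and all plans $z^S$ have the same total

$$D=(8\cdot66+2+41)L'+k\le572L'.$$

From now on, divide demands, plans and the $\phi_\lambda$ by $D$. Then $y^\lambda$ and $z^S$ are probability vectors, $\phi_b\ge1/572$ for $b\in\mathcal B$, and the gap in (iii) is $g=\gamma L/D=\Omega(\gamma)$.

The final network has warehouses $\mathcal V^t$ and locations $j_1\times\dots\times j_t$, so its flexibility is at most $2^t$. Its scenarios are the product measures $\tilde y^\lambda=(y^\lambda)^{\otimes t}$. The type $\lambda$ is uniform on $[k]$ with probability $1/2$, and uniform on $\mathcal B$ otherwise.

For $v\in\mathcal V^t$, let $\ell_v$ be $\delta$ times the fraction of its coordinates that lie in $\{F_\lambda:\lambda\in\Lambda\}$. We require $0<\delta\le\kappa\omega/4$ and fix $\delta$ below.

Write $z^{(1)},\dots,z^{(t)}$ for the marginals of a plan $z$ on $\mathcal V^t$. Taking products of shipments shows that $\tilde z^S=(z^S)^{\otimes t}$ lies in $\mathcal P(\tilde y^\lambda)$ for $\lambda\in S$. Taking marginals of shipments shows that every marginal of a member of $\mathcal P(\tilde y^\lambda)$ lies in $\mathcal P(y^\lambda)$.

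**Step 4: The minimizers.** Let $S$ be the set of types with positive weight, so $|S|\le k/2$. For any plan $z$, put

$$\Delta_\lambda=\Delta(z,\tilde y^\lambda),\qquad d_{h\lambda}=z^{(h)}_{F_\lambda}-z^S_{F_\lambda}.$$

If $\lambda\notin S$, then $d_{h\lambda}\ge0$. If $\lambda\in S$, then $d_{h\lambda}\ge-\Delta_\lambda$ by (ii). By Lemma 1, the objective of (1) at $z$ exceeds its value at $\tilde z^S$ by at least

$$\frac\delta t\sum_{h,\lambda}d_{h\lambda}+(\kappa-\delta)\omega\sum_{\lambda\in S}\Delta_\lambda
\ \ge\ \frac\delta t\sum_{h,\lambda}|d_{h\lambda}|+\big((\kappa-\delta)\omega-2\delta\big)\sum_{\lambda\in S}\Delta_\lambda .$$

Both coefficients on the right are positive. Hence every minimizer $z$ has all $d_{h\lambda}=0$, and has $\Delta_\lambda=0$ for $\lambda\in S$.

*Case 1: some $b\in\mathcal B$ is not in $S$.* Then $z^{(1)}_{F_b}=0$, so $\Delta_b\ge1/572$ by (ii). Type $b$ has probability $1/82$. Thus $\mathbb E\Delta(z,Y)$ is at least an absolute constant.

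*Case 2: $S\supset\mathcal B$.* By (v), every marginal of $z$ equals $z^S$. View a shipment from $z$ to $\tilde y^{b_0}$ as a joint distribution of a warehouse tuple and a location tuple. By (iv), each warehouse coordinate is a fixed function of the corresponding location coordinate. The location coordinates are independent, so $z=\tilde z^S$.

With probability at least $1/4$, a new scenario has a type $l\in[k]\setminus S$. If $t=1$, then (iii) gives $\Delta_l\ge g$.

If $t\ge3/g^2$, take $H$ from (iii). Let $H'$ be the set of tuples with at least $(y^l[H]-g/2)t$ coordinates in $H$. A product location with that many factors contained in $H$ is contained in $H'$. Hoeffding's inequality therefore gives

$$z(H')\le e^{-tg^2/2},\qquad \tilde y^l[H']\ge1-e^{-tg^2/2}.$$

Thus $\Delta_l\ge1-2e^{-3/2}>1/2$.

**Step 5: The regret.** In both cases, $\mathbb E\Delta(z,Y)$ is $\Omega(\gamma)$ when $t=1$ and $\Omega(1)$ when $t\ge3/g^2$. The plan $\tilde z^\Lambda$ costs at most $p+\delta$ in every scenario. By Lemma 1, the regret of $z$ is at least $\kappa\,\mathbb E\Delta(z,Y)-\delta$. Taking $\delta$ to be a sufficiently small constant times $\min\{\omega,\gamma\}$ completes the proof. ∎

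### 6.2. Proof of Corollary 1

We use the standard Reed–Muller construction. Let $\mathbb F$ be a field of characteristic two and size $Q\ge d+2$. Choose $I\subset\mathbb F$ with

$$|I|=\lfloor(Q-2)/d\rfloor+1\ge(Q-1)/d.$$

Extend a message $\theta\in\{0,1\}^{I^d}$ to the polynomial $P_\theta$ on $\mathbb F^d$ with individual degrees below $|I|$. Its total degree is at most $Q-2$. Put $\Gamma(\theta)_u=\psi(P_\theta(u))$, where $\psi:\mathbb F\to\mathbb F_2$ is linear and $\psi(1)=1$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. Hence each line through $l\in I^d$, with $l$ removed, has parity $\theta_l$. These sets are disjoint, and there are at least $Q^{d-1}$ of them.

Interpolating one variable at a time evaluates $P_\theta$ everywhere with $O(d|I|Q^d)$ additions and multiplications by constants. Each takes $O(\log^2Q)$ gates, and $d|I|\le2Q$. We obtain a parity code with

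$$k=|I|^d,\qquad L=O(Q^{d+2}),\qquad\gamma=1/Q.$$

For row a), take $t=1$ and $Q\in[d^B,2d^B)$, with $d$ as large as the limit of $n$ warehouses permits. Then $\log n=(1+o(1))Bd\log d$ and $k\ge n^{1-1/B-o(1)}$. Since $d=o(\log n)$, we eventually have $\gamma/C\ge(\log n)^{-B}$.

For row c), take $Q\in[d+2,2d+4)$ and $t=\lceil CQ^2\rceil$. Then $k\ge2^d$, and the number of warehouses is $\exp O(d^3\log d)$.

For row b), Efremenko (2012, Section 4) constructs binary linear codes of length $m=\exp\exp O(\sqrt{\log k\log\log k})$. They are locally decodable with three nonadaptive queries from a constant fraction $\delta_0$ of errors.

Fix $l$ and take a maximal disjoint family of sets of size at most three whose parity is identically $\theta_l$. If its union had at most $\delta_0m$ positions, we could overwrite them with zeros. By maximality, $\theta_l$ is not in the linear span of any three remaining positions. For uniform $\theta$, the decoder's view would then be independent of $\theta_l$, a contradiction. So this is a parity code with $\gamma=\delta_0/3$ and $L=O(km)$. Apply Theorem 1 with $t=1$ and the largest $k$ permitted by $n$. ∎

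## 7. Proofs of the Upper Bound and the Equivalence

### 7.1. Estimating Recourse from a Few Warehouses

A unit of demand at $j$ that is not met from stock costs $1+\min_vc_{vj}$. Hence, for any network,

$$c(z;y)=p\|z\|_1+\sum_j\big(1+\min_vc_{vj}\big)y_j-f(z;y), \tag{6}$$

where

$$f(z;y)=\max_{s\ge0}\Big\{\sum_{v,j}a_{vj}s_{vj}:\ \sum_js_{vj}\le z_v,\ \sum_vs_{vj}\le y_j\Big\}\in[0,1].$$

The function $f$ is nondecreasing and $1$-Lipschitz in $\ell_1$ in each argument. Put $\nu_v(y)=\sum_{j:v\in U_j}y_j$. Stock above $\nu_v(y)$ does not affect $f$. If the flexibility is at most $q$, then $\sum_v\nu_v(y)\le q$.

**Lemma 4.** *For every $q$ and $\rho>0$ there is an $r_0$ with the following property. Given a network of flexibility at most $q$ and a demand $y$, there are a random set $A$ and a random function $V:\mathbb R^n_+\to[0,q+1]$, depending only on the coordinates in $A$, such that for all $v$ and $z$,*

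$$|A|\le r_0,\qquad\mathbb P(v\in A)\le r_0\nu_v(y),\qquad|\mathbb EV(z)-f(z;y)|\le\rho.$$

*Proof.* Discard locations with $y_j=0$ and warehouses with $\nu_v=0$. Put $\zeta_v=\min\{1,z_v/\nu_v\}$. By linear programming duality, $f(z;y)$ is the minimum, over prices $\pi_v\in[0,1]$, of $\Phi(\pi)=\sum_jy_j\Phi_j(\pi)$, where

$$\Phi_j(\pi)=\sum_{v\in U_j}\zeta_v\pi_v+\max\Big\{0,\ \max_{v\in U_j}(a_{vj}-\pi_v)\Big\}\in[0,q+1].$$

Say that $j$ *picks* the first $v\in U_j$ maximizing $a_{vj}-\pi_v$, provided the maximum is positive.

Let $T=\lceil q^2/\rho^2\rceil$. For each $v$ and $0\le h<T$, independently draw a location $J_{v,h}$ among those with $v\in U_j$, with probabilities $y_j/\nu_v$. Starting from $\pi^0=0$, define

$$G^h_v=\zeta_v-\mathbb I[J_{v,h}\text{ picks }v\text{ under }\pi^h],\qquad
\pi_v^{h+1}=\operatorname{proj}_{[0,1]}\big(\pi^h_v-G^h_v/\sqrt T\big).$$

Given $\pi^h$, the mean of $(\nu_vG^h_v)_v$ is a subgradient of $\Phi$ at $\pi^h$. Use the norm $\|\pi\|_\nu^2=\sum_v\nu_v\pi_v^2$, and let $\pi^*$ be a minimizer. Since $\|G^h\|_\nu^2\le q$,

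$$\mathbb E\|\pi^{h+1}-\pi^*\|_\nu^2\le\mathbb E\|\pi^h-\pi^*\|_\nu^2-\frac2{\sqrt T}\,\mathbb E[\Phi(\pi^h)-f(z;y)]+\frac qT.$$

Sum over $h$ and use $\|\pi^*\|_\nu^2\le q$. For an independent uniform $h^*\in\{0,\dots,T-1\}$, this gives

$$0\le\mathbb E\Phi(\pi^{h^*})-f(z;y)\le q/\sqrt T\le\rho.$$

Independently draw $J=j$ with probability $y_j$ and set $V(z)=\Phi_J(\pi^{h^*})$. With the remaining probability set $V=0$ and $U_J=\varnothing$. Then $\mathbb EV(z)=\mathbb E\Phi(\pi^{h^*})$.

It remains to identify the coordinates used. Condition on $h^*$ and define, backward in time,

$$A_{h^*}=U_J,\qquad A_h=\bigcup_{v\in A_{h+1}}U_{J_{v,h}}\supset A_{h+1}.$$

These sets do not depend on $z$. The function $V$ depends only on the coordinates in $A=A_0$, and $|A|\le q^T$.

We have $\mathbb P(v\in A_{h^*})=\nu_v$. Suppose $\mathbb P(v\in A_{h+1})\le\lambda\nu_v$ for all $v$. Since $A_{h+1}$ is independent of the draws at time $h$,

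$$\mathbb P(v'\in A_h)\le\sum_v\lambda\nu_v\sum_{j:\,v,v'\in U_j}\frac{y_j}{\nu_v}\le\lambda q\,\nu_{v'}.$$

Thus $r_0=q^T$ works. ∎

### 7.2. Proof of Theorem 2

A class $\mathcal G\subset[0,1]^N$ *$\eta'$-shatters* $I\subset[N]$ if there are levels $(h_i)$ such that every $\theta\in\{0,1\}^I$ has a $g\in\mathcal G$ with $g_i\ge h_i+\eta'$ when $\theta_i=1$ and $g_i\le h_i$ when $\theta_i=0$.

We use Theorem 1 of Mendelson and Vershynin (2003). It gives absolute constants $c_1,C_1>0$ such that, for $0<\eta<1$, a class that $c_1\eta$-shatters no set larger than $K$ has an $\eta$-cover of size $(2/\eta)^{C_1K}$ in $L_2$ of any probability measure.

**Step 1: Symmetrization.** Put $R=1+1/p$ and $\eta=\epsilon/12$, assuming $\epsilon\le1$ without loss of generality. By (6) and Assumption 1, all empirical and true minimizers satisfy $\|z\|_1\le R$. Suprema below are over such nonnegative plans. The regret is at most

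$$2\sup_z\Big|\sum_iw_if(z;y^i)-\int f(z;y)\,\mu_x(dy)\Big|.$$

Given the covariates, the $y^i$ are independent with laws $\mu_{x^i}$. The Lipschitz property in $y$ and symmetrization bound the expected regret by

$$4\,\mathbb E\sup_z\Big|\sum_i\sigma_iw_if(z;y^i)\Big|+2\sum_iw_iW_1(\mu_{x^i},\mu_x), \tag{7}$$

where the $\sigma_i$ are independent uniform signs.

**Step 2: A common scale for each warehouse.** Fix the $y^i$. Let $z^\sigma$ attain the supremum in (7), and put $\bar z=\mathbb E_\sigma z^\sigma$. Define

$$H_i=\{v:\nu_v(y^i)>q\bar z_v/\eta\}.$$

Then $\|\bar z\|_1\le R$ and $\bar z(H_i)\le\eta$.

Let $[z]_v$ be $\min\{z_v,q\bar z_v/\eta\}$ rounded down to a multiple of $\eta\bar z_v/R$, with $[z]_v=0$ if $\bar z_v=0$. Let $g_i(z)$ be the value of $f(\cdot\,;y^i)$ at the plan equal to $0$ on $H_i$ and to $[z]$ elsewhere.

Outside $H_i$, the cap is at least $\nu_v(y^i)$ and has no effect. Rounding removes at most $\eta$ units in total. Hence

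$$0\le f(z;y^i)-g_i(z)\le z(H_i)+\eta.$$

Evaluating at $z^\sigma$ and averaging gives

$$\mathbb E_\sigma\sup_z\Big|\sum_i\sigma_iw_if(z;y^i)\Big|\le2\eta+\mathbb E_\sigma\sup_z\Big|\sum_i\sigma_iw_ig_i(z)\Big|. \tag{8}$$

**Step 3: A shattered set gives a code.** Let $\eta'=c_1\eta$. Suppose the class $\mathcal G=\{(g_i(z))_i\}$ $\eta'$-shatters $I$, with levels $h_i$ and witnessing plans $z^\theta$. Necessarily $0\le h_i\le1-\eta'$.

For $\bar z_v>0$, the value $[z^\theta]_v$ is specified by an integer between $0$ and $qR/\eta^2$. It fits in a block of $b$ bits, where $b$ depends only on $p,q,\eta$. Write this block $\lceil n\bar z_v/R\rceil$ times. There are at most $2n$ blocks in total. Pad with zeros to length $2bn$, and call the result $\Gamma(\theta)$.

To decode $\theta_i$, draw $(A,V)$ from Lemma 4 for $y^i$ and $\rho=\eta'/4$. For $v\in A\cap H_i$, use stock zero. For $v\in A\setminus H_i$, we have $\bar z_v>0$, and we read a uniformly chosen copy of its block. Evaluate $V$ and return $1$ with probability

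$$\frac12+\frac{V-h_i-\eta'/2}{2(q+1)}.$$

On an uncorrupted codeword, $\mathbb EV$ is within $\eta'/4$ of $g_i(z^\theta)$. The decoder is therefore correct with probability at least $1/2+\eta'/(8(q+1))$.

It reads at most $br_0$ bits, nonadaptively. Any given bit in a block of $v\notin H_i$ is read with probability at most

$$\frac{r_0\nu_v(y^i)}{n\bar z_v/R}\le\frac{r_0qR}{\eta n},$$

and no other bits are read. So corrupting a $1/r$ fraction of the word reduces the success probability by at most $2br_0qR/(\eta r)$.

For a sufficiently large $r\ge2b$, depending only on $p,q,\epsilon$, the map $\Gamma$ is thus $r$-locally decodable. Hence $|I|\le K_r(rn)$.

**Step 4: Covering.** The class $\mathcal G$ has an $\eta$-cover in $L_2(w)$ of size $\mathcal N\le(2/\eta)^{C_1K_r(rn)}$, with centers in $[0,1]^N$. Replacing an element by its center changes the signed sum by at most $\eta$. The sub-Gaussian maximal inequality then bounds the last expectation in (8) by

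$$\eta+\Big(2\log(2\mathcal N)\sum_iw_i^2\Big)^{1/2}.$$

Substitute into (7), use $12\eta=\epsilon$, and enlarge $r$ to absorb the constants. ∎

### 7.3. Proof of Theorem 3

For part a), apply Theorem 2 with $\epsilon/2$, constant covariates and $w_i=1/N$. Any $N\ge4r^2K_r(rn)/\epsilon^2$ suffices. Now enlarge $r$.

For part b), let $k=K_r(n)$. We use the normal form for locally decodable codes (Yekhanin 2012, Lemma 6.2; Alrabiah et al. 2023, Fact 2.4). It supplies a code $\Gamma:\{0,1\}^k\to\{0,1\}^m$ with $m=O(n)$, and constants $\gamma,\eta>0$ depending only on $r$. For each $l$ there is a family $\mathcal M_l$ of $G=\lceil\gamma m\rceil$ disjoint nonempty sets of positions. For uniform $\theta$, the parity of $\Gamma(\theta)$ on each of these sets equals $\theta_l$ with probability at least $1/2+\eta$.

Use the network of Section 5 with $m$ wires, $4m$ hubs and $\ell=0$. It has $8m$ warehouses and flexibility two. Let $\mathcal Z$ be the set of Boolean plans. Scenario $y^{l,\tau}$ has a parity block with target $\tau$ for each set in $\mathcal M_l$, and is idle elsewhere. Divide plans and demands by their common total $D=530m$, so that Assumption 1 holds.

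Since total stock equals total demand, the expression minimized in (3) is $\|(o-z)_+\|_1$. The two conclusions of Lemma 3 show that, for $z\in\mathcal Z$,

$$c(z;y^{l,\tau})=p+\frac1D\,\#\{E\in\mathcal M_l:\text{ the parity of }z\text{ on }E\text{ differs from }\tau\}.$$

Draw $\theta$ uniformly. Given $\theta$, let $Y=y^{l,\theta_l}$ with $l$ uniform on $[k]$. The Boolean plan of $\Gamma(\theta)$ has average cost at most $p+(1/2-\eta)G/D$.

Now consider any procedure using $N$ observations, and condition on the sampled indices and their bits. For each unsampled $l$, the bit $\theta_l$ is uniform and independent of the chosen plan. That plan's average cost is therefore at least $p+(1-N/k)G/(2D)$.

If $N\le\eta k$, the average regret is at least $\eta G/(2D)\ge\eta\gamma/1060$, and some $\theta$ attains this bound. Hence $M^*(8m,2,\epsilon)\ge\eta k$ for every $\epsilon<\eta\gamma/1060$. ∎
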